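# The Worst-case Convergence Rate of Rank-weighted Gradient Descent with Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-weighted risks are commonly trained by sorting the losses, weighting each gradient according to its rank, and taking a step. We determine how fast this method approaches stationarity in the worst case, for constant step sizes and smooth Lipschitz losses, uniformly in the dimension and the sample size. For every weighting function of bounded variation, a suitable step size reaches an $(\varepsilon,\varepsilon)$-stationary point of Goldstein type within $\exp(O(1/\varepsilon))$ iterations. For every such function that both rises and falls, including the trimmed and human-aligned weights, $\exp(\Omega(1/\varepsilon))$ iterations are necessary, even for Huber regression. Adding heavy-ball momentum reduces the count to $O(\varepsilon^{-4}\log(1/\varepsilon))$. The same three bounds hold for the subgradient method on differences of Lipschitz convex functions.

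## 1. Introduction

Many learning objectives treat an example according to where its loss falls among the others. Conditional value-at-risk (CVaR) keeps the largest losses, trimming discards both extremes, and human-aligned risk emphasizes both extremes (Leqi et al., 2019). Khim et al. (2020) unified these objectives as *L-risks* and proved uniform convergence for weighting functions of bounded variation. Leqi et al. (2022) then obtained the usual $n^{-1/2}$ statistical rate for a still larger family.

Much less is known about training. Khim et al. use a heuristic that reweights the gradients by rank at every step, and they ask how it behaves for arbitrary weighting functions. Nondecreasing weights preserve convexity and weak convexity, and this case is well understood (Davis & Drusvyatskiy, 2019; Kawaguchi & Lu, 2020; Mehta et al., 2023). For non-monotone weights, Xiao et al. (2023) develop a splitting method, and Tu et al. (2026) study rank regression under a linear model. Leqi et al. (2022) analyze a perturbed gradient method when the empirical L-risk is itself smooth. That hypothesis generally fails when two losses with different weights cross.

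General nonsmooth optimization does not fill this gap. With vanishing steps, the subgradient method converges asymptotically on tame functions (Davis et al., 2020), while it can fail on general Lipschitz functions (Daniilidis & Drusvyatskiy, 2020). Randomized algorithms find $(\delta,\varepsilon)$-stationary points of Lipschitz functions in $O(\delta^{-1}\varepsilon^{-3})$ steps (Zhang et al., 2020; Cutkosky et al., 2023), but no deterministic algorithm has a dimension-free guarantee on that class (Jordan et al., 2023). For differences of convex functions, Kong & Lewis (2024) give a deterministic line-search method with complexity $O(\varepsilon^{-5})$ when $\delta=\varepsilon$. We know of no dimension-free rate for the plain iteration, either for general L-risks or for differences of nonsmooth convex functions.

**Contributions.** We determine this rate for constant step sizes and smooth Lipschitz losses. In Section 3, we prove that $T$ iterations achieve stationarity $O(1/\log T)$ for every weighting function of bounded variation. The losses need not be convex. We also show that momentum gives a polynomial rate. In Section 4, we prove that the logarithmic rate is sharp for *every* weighting function that both rises and falls, using Huber regression problems on which the iterates cycle forever. Hence, for the trimmed and human-aligned risks, momentum improves the worst-case iteration count exponentially.

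## 2. Background and Problem Setup

In this section, we describe the iteration, our measure of stationarity, and the property of bounded variation that drives the upper bounds.

### 2.1. Rank-weighted Gradient Descent

Let $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,\infty)$ be the sample losses, and let $w:[0,1]\to[0,\infty)$ be a weighting function. If the permutation $\pi$ sorts the losses at $\theta$ in increasing order, the empirical L-risk and a *rank-weighted gradient* at $\theta$ are

$$\mathcal{LR}_w(\theta)=\frac1n\sum_{i=1}^n w\Big(\frac in\Big)\ell_{\pi(i)}(\theta),\qquad v=\frac1n\sum_{i=1}^n w\Big(\frac in\Big)\nabla\ell_{\pi(i)}(\theta).$$

Ties may be broken arbitrarily. We study the iteration

$$\theta_{t+1}=\theta_t-\gamma v_t, \tag{1}$$

where $v_t$ is a rank-weighted gradient at $\theta_t$. In the absence of ties, this is equation (7) of Khim et al. (2020) with a constant learning rate.

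**Assumption 1.** *The losses are continuously differentiable, and for all $\theta,u\in\mathbb R^d$,*

$$\frac1n\sum_i\langle\nabla\ell_i(\theta),u\rangle^2\le G^2\|u\|^2,\qquad \frac1n\sum_i\big|\ell_i(\theta+u)-\ell_i(\theta)-\langle\nabla\ell_i(\theta),u\rangle\big|\le\frac\beta2\|u\|^2 .$$

This holds whenever each loss is $G$-Lipschitz and $\beta$-smooth. For a linear model with a smooth Lipschitz scalar loss, it only requires the second-moment matrix of the features to have bounded operator norm. Throughout the paper, "smooth Lipschitz losses" refers to this assumption.

### 2.2. Stationarity

An L-risk has kinks, so individual gradients can be large even next to a minimizer. We follow Goldstein (1977) in allowing averages of nearby gradients.

**Definition 1.** *Let $\sigma_\delta(\theta)$ be the infimum of $\|v\|$ over convex combinations $v$ of rank-weighted gradients at points within distance $\delta$ of $\theta$. The point $\theta$ is $(\delta,\varepsilon)$-stationary if $\sigma_\delta(\theta)\le\varepsilon$.*

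Every Clarke subgradient of $\mathcal{LR}_w$ is a convex combination of rank-weighted gradients at the same point. Our lower bound therefore also holds for the usual Goldstein subdifferential. Our upper bounds average only the vectors $v_t$ used by the algorithm. They hold in the usual sense whenever these vectors are Clarke subgradients, for instance when no ties occur.

### 2.3. Bounded Variation Weighting Functions

**Assumption 2.** *The total variation $V_1(w)$ is finite.*

We use the notation

$$V=w(0)+V_1(w),\qquad L=VG,\qquad H=V\beta,\qquad \Delta=\mathcal{LR}_w(\theta_0)-\inf\mathcal{LR}_w .$$

**Lemma 1.** *Under Assumptions 1 and 2, every rank-weighted gradient has a decomposition $v=p-q$ with $\|p\|,\|q\|,\|v\|\le L$ and the following property. If $p-q$ is taken at $\theta$ and $p'-q'$ at $\theta'$, then*

$$\mathcal{LR}_w(\theta')-\mathcal{LR}_w(\theta)\le\langle p'-q,\theta'-\theta\rangle+\frac H2\|\theta'-\theta\|^2. \tag{2}$$

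*Proof.* The Jordan decomposition gives $w=w^+-w^-$, where $w^\pm$ are nonnegative and nondecreasing and $w^+(1)+w^-(1)=V$. Let $p$ and $q$ be the rank-weighted gradients for $w^+$ and $w^-$, formed with the same permutation as $v$. The norm bounds follow from Cauchy–Schwarz.

For nondecreasing weights, sorting maximizes the weighted sum over all permutations. Freezing the permutation at $\theta'$ in the first line below, and at $\theta$ in the second, gives

$$\begin{aligned}\mathcal{LR}_{w^+}(\theta)&\ge\mathcal{LR}_{w^+}(\theta')+\langle p',\theta-\theta'\rangle-\tfrac12w^+(1)\beta\|\theta'-\theta\|^2,\\ \mathcal{LR}_{w^-}(\theta')&\ge\mathcal{LR}_{w^-}(\theta)+\langle q,\theta'-\theta\rangle-\tfrac12w^-(1)\beta\|\theta'-\theta\|^2 .\end{aligned}$$

Adding these inequalities proves (2). □

### 2.4. Illustrative Examples

**Monotone weights.** If $w$ is nonincreasing, $\mathcal{LR}_w$ is a minimum of smooth functions, and the descent lemma gives $\|v_t\|\le\varepsilon$ within $O(\varepsilon^{-2})$ steps. If $w$ is nondecreasing, as for CVaR, then $\mathcal{LR}_w$ is Lipschitz, weakly convex and bounded below. For such functions, Davis & Drusvyatskiy (2019) show that with $\gamma=T^{-1/2}$, one of the first $T$ iterates is within $O(T^{-1/4})$ of a point having a subgradient of norm $O(T^{-1/4})$.

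**Weights that rise and fall.** Up to its values at discontinuities, every other weighting function of bounded variation satisfies the following definition.

**Definition 2.** *The function $w$ rises and falls if it has continuity points $0<u_1<u_2<u_3<1$ such that $(w(u_2)-w(u_1))(w(u_3)-w(u_2))<0$.*

Two of the main examples of Khim et al. have this property. One is the trimmed weight, proportional to $\mathbf 1\{\alpha\le u\le1-\alpha\}$ with $0<\alpha<1/2$. The other is the human-aligned weight

$$w_{a,b}(u)=\frac{3-3b}{a^2-a+1}\big(3u^2-2(a+1)u+a\big)+1,\qquad a\in[0,1],\ b\in[0,1).$$

## 3. Convergence Results

In this section, we give guarantees for all weighting functions of bounded variation, first for iteration (1) and then for its momentum variant. Neither bound depends on $n$ or $d$.

### 3.1. The Plain Iteration

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\gamma>0$, let $2\le K\le T$ be integers, and set $\delta=\gamma KL$. For a universal constant $C$, the iterates (1) satisfy*

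$$\frac1T\sum_{t=0}^{T-K}\sigma_\delta(\theta_t)^2\le C\left(\frac{L^2}{\log^2K}+\frac{\Delta}{\gamma T}+KL^2\Big(H\gamma+\frac1T\Big)\right).$$

Take $\gamma=T^{-1/2}$ and $K=\lceil T^{1/4}\rceil$. Then $\delta$ and all terms except the first vanish polynomially. For large $T$, some iterate therefore has $\sigma_\delta(\theta_t)=O(L/\log T)$.

### 3.2. Momentum

The heavy-ball method (Polyak, 1964) with momentum coefficient $1-\lambda$ is

$$\bar v_t=(1-\lambda)\bar v_{t-1}+\lambda v_t,\qquad \theta_{t+1}=\theta_t-\gamma\bar v_t,\qquad \bar v_{-1}=0. \tag{3}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $L>0$. Let $0<\lambda\le1/3$, $\gamma>0$, $\gamma H\le1$, and $K=\lceil\lambda^{-1}\log\lambda^{-1}\rceil$. If $T\ge\max\{2K,\Delta/(\gamma\lambda L^2)\}$, then one of the first $T$ iterates of (3) is $(6\gamma KL\sqrt\lambda,\ 8L\sqrt\lambda)$-stationary.*

For small $\delta$ and $\varepsilon$, choose $\lambda=(\varepsilon/8L)^2$ and $\gamma=\delta/(K\varepsilon)$. This gives a $(\delta,\varepsilon)$-stationary point in $O(\delta^{-1}\varepsilon^{-3}\log(1/\varepsilon))$ steps. Up to the logarithm, this matches the rate of the randomized methods cited above. Zhang & Cutkosky (2024) analyze momentum with randomly scaled steps on Lipschitz functions. Under bounded variation, no randomization is needed.

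## 4. Huber Regression Example

We now show that the logarithm in Theorem 1 is necessary. Let $\psi(r)=r^2/2$ for $|r|\le1$ and $\psi(r)=|r|-1/2$ otherwise. Consider

$$\ell_i(\theta)=\psi(\langle x_i,\theta\rangle-y_i),\qquad \frac1n\sum_i x_ix_i^\top\preceq I. \tag{4}$$

These losses are convex and satisfy Assumption 1 with $G=\beta=1$.

**Theorem 3.** *Suppose that $w$ has bounded variation and rises and falls. There are constants $c,C>0$, depending only on $w$, with the following property. Let $\gamma>0$ and $\Gamma=\log(e+1/\gamma)$. For all sufficiently large $n$, there are a problem (4) in dimension $d\le C\Gamma$ and a starting point with all losses at most 8 such that the iterates (1) are periodic, never have tied losses, and satisfy*

$$\sigma_{c/\sqrt\Gamma}(\theta_t)\ge\frac c\Gamma\qquad\text{for all }t\ge0 .$$

The construction resembles a gear train. The parameter consists of about $\log(1/\gamma)$ planar wheels, each turning half as fast as the previous one. The first wheel is so small that discretization error keeps it turning. Groups of samples transmit this motion from wheel to wheel, and the last wheel tows a further pair of coordinates around a circle of constant radius. Keeping the wheels at their radii requires both inward and outward forces, which is why $w$ must both rise and fall.

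Combining the theorems gives the iteration complexity. Consider all problems, of any dimension and sample size, that satisfy Assumption 1 with $G=\beta=1$ and have initial losses at most 8. Let $T_w(\varepsilon)$ be the least $T$ for which a single constant step size guarantees an $(\varepsilon,\varepsilon)$-stationary point among $\theta_0,\dots,\theta_T$ on all of them.

**Corollary 1.** *Let $w$ have bounded variation. As $\varepsilon\to0$, with constants depending only on $w$,*

$$T_w(\varepsilon)=\begin{cases}O(\varepsilon^{-4})&\text{if }w\text{ is monotone},\\ \exp(\Theta(1/\varepsilon))&\text{if }w\text{ rises and falls}.\end{cases}$$

*In either case, iteration (3) with suitable constant parameters needs only $O(\varepsilon^{-4}\log(1/\varepsilon))$ steps.*

The upper bounds use the L-risk only through Lemma 1, so we also obtain a result on general nonsmooth optimization.

**Corollary 2.** *Consider $f=f_1-f_2$, where $f_1,f_2$ are convex and 1-Lipschitz on $\mathbb R^d$, $d$ is arbitrary, and $f(\theta_0)-\inf f\le1$. With the best constant step size for this class, the Clarke subgradient method needs $\exp(\Theta(1/\varepsilon))$ steps in the worst case to reach an $(\varepsilon,\varepsilon)$-Goldstein stationary point. With momentum, $O(\varepsilon^{-4}\log(1/\varepsilon))$ steps suffice.*

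## 5. Proofs

In this section, we prove the three theorems. Lemmas 2–4 and the corollaries are proved in the Appendix.

### 5.1. Proof of Theorem 1

A single step need not decrease the risk. We therefore apply (2) at all time lags and combine the resulting inequalities in the frequency domain. This device goes back to Zames & Falb (1968); see Lessard et al. (2016) for its use in optimization. The key here is a multiplier whose real part dominates the square of its imaginary part.

**Lemma 2.** *Let $r=1-1/K$, and define*

$$\alpha(z)=(3-\log(1-rz))^2=\sum_{i\ge0}a_iz^i,\qquad X(z)=3-\log|1-rz|.$$

*The coefficients $a_i$ are positive, decreasing and geometrically decaying, and $\sum_i(2i+1)a_i\le2K\alpha(1)$. For $|z|=1$,*

$$\operatorname{Re}\alpha(z)\ge\frac{X^2}2,\qquad|\alpha(z)-\bar z\alpha(\bar z)|\le21X,\qquad\Big|\frac1K\sum_{i=0}^{K-1}z^i\Big|\le\frac{2X}{\log K}.$$

Write $v_t=p_t-q_t$ as in Lemma 1. Extend the trajectory by $\theta_t=\theta_0$ for $t<0$ and $\theta_t=\theta_T$ for $t>T$. Set $v_t=p_t=q_t=0$ outside $\{0,\dots,T-1\}$. For $k\ge1$, put $s_{t,k}=\sum_{i=0}^{k-1}v_{t+i}$. Then

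$$\theta_{t+k}-\theta_t=-\gamma s_{t,k},\qquad\|s_{t,k}\|\le kL,\qquad\sum_{t\in\mathbb Z}\|s_{t,k}\|^2\le k^2L^2T.$$

Apply (2) to $\theta_t$ and $\theta_{t+k}$, and sum over $t\in\mathbb Z$. The risk decrements telescope to at most $k\Delta$. Replacing the true vectors $p,q$ by their zero extensions changes at most $2k$ inner products, each by at most $kL^2$. Hence

$$\sum_t\langle p_{t+k}-q_t,s_{t,k}\rangle\le\frac{k\Delta}\gamma+k^2L^2\Big(\frac{H\gamma T}2+2\Big).$$

Multiply by $a_{k-1}-a_k\ge0$ and sum over $k\ge1$. We have $\sum_k k(a_{k-1}-a_k)=\alpha(1)$ and $\sum_kk^2(a_{k-1}-a_k)=\sum_i(2i+1)a_i$. With $E=\Delta/\gamma+KL^2(H\gamma T+4)$, this gives

$$\sum_t\Big\langle p_t,\sum_ia_iv_{t-1-i}\Big\rangle-\sum_t\Big\langle q_t,\sum_ia_iv_{t+i}\Big\rangle\le\alpha(1)E.$$

Substituting $q_t=p_t-v_t$, we obtain

$$\sum_t\Big\langle v_t,\sum_ia_iv_{t+i}\Big\rangle\le\sum_t\Big\langle p_t,\sum_ia_i(v_{t+i}-v_{t-1-i})\Big\rangle+\alpha(1)E. \tag{5}$$

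Let $\hat v(z)=\sum_tv_tz^{-t}$ and $\mathcal N^2=\int X^2\|\hat v\|^2$, where integrals are against the uniform distribution on the unit circle. By Parseval's identity, the left side of (5) is $\int\operatorname{Re}\alpha\,\|\hat v\|^2\ge\mathcal N^2/2$. The convolution on the right has multiplier $\alpha(z)-\bar z\alpha(\bar z)$. Since $\sum_t\|p_t\|^2\le L^2T$, Cauchy–Schwarz gives

$$\mathcal N^2/2\le21L\sqrt T\,\mathcal N+\alpha(1)E,\qquad\text{so}\qquad\mathcal N^2\le42^2L^2T+4\alpha(1)E.$$

The last inequality of Lemma 2, together with $\alpha(1)=(3+\log K)^2$, now yields

$$\sum_t\Big\|\frac{s_{t,K}}K\Big\|^2\le\frac{4\mathcal N^2}{\log^2K}\le C\Big(\frac{L^2T}{\log^2K}+E\Big).$$

For $0\le t\le T-K$, the vector $s_{t,K}/K$ averages rank-weighted gradients taken within $\gamma KL$ of $\theta_t$. Its norm is therefore at least $\sigma_\delta(\theta_t)$. □

### 5.2. Proof of Theorem 2

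Unless indicated otherwise, sums run over $0\le t<T$. Summing (2) over consecutive iterates and using $\gamma H\le1$ gives

$$\sum\langle p_{t+1}-q_t,\bar v_t\rangle\le\frac\Delta\gamma+\frac12\sum\|\bar v_t\|^2 .$$

We have $\|\bar v_t\|\le L$ and $\|\bar v_t-\bar v_{t-1}\|\le2\lambda L$. Shifting the index shows that

$$\sum\langle p_{t+1},\bar v_t\rangle\ge\sum\langle p_t,\bar v_t\rangle-2\lambda L^2T-L^2.$$

Moreover, $v_t=\bar v_t+\frac{1-\lambda}\lambda(\bar v_t-\bar v_{t-1})$ and $\sum\langle\bar v_t-\bar v_{t-1},\bar v_t\rangle\ge\frac12\|\bar v_{T-1}\|^2$. Thus $\sum\langle v_t,\bar v_t\rangle\ge\sum\|\bar v_t\|^2$. Combining the three bounds,

$$\frac1T\sum\|\bar v_t\|^2\le\frac{2\Delta}{\gamma T}+4\lambda L^2+\frac{2L^2}T\le7\lambda L^2.$$

Since $T\ge2K$, some $t\in\{K,\dots,T-1\}$ satisfies

$$\|\bar v_t\|^2+\frac1K\sum_{i=1}^K\|\bar v_{t-i}\|^2\le28\lambda L^2 .$$

For this $t$, we have $\|\bar v_t\|\le6L\sqrt\lambda$, and the previous $K$ iterates lie within $6\gamma KL\sqrt\lambda$ of $\theta_t$. The convex combination

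$$\sum_{i=0}^{K-1}\lambda(1-\lambda)^iv_{t-i}+(1-\lambda)^Kv_t$$

differs from $\bar v_t$ by at most $2L(1-\lambda)^K\le2\lambda L$. Its norm is thus at most $8L\sqrt\lambda$. □

### 5.3. Proof of Theorem 3

We build a sample that is invariant under a rotation $R$ and arrange that $\theta_1=R\theta_0$. Rotationally symmetric cycles were used by Goujaud et al. (2023) for the heavy-ball method on smooth problems. Chains of frequency-doubling constraints appear in Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban & Overton, 2012).

**Large steps.** Let $\bar w=\int_0^1w>0$. For large $n$, we have $\bar w_n:=n^{-1}\sum_iw(i/n)\ge\bar w/2$. If $\gamma>8/\bar w$, take $d=1$, $x_i=1$, distinct $y_i\in(-1/4,1/4)$, and $\theta_0=2$. The iterates alternate between $2$ and $2-\gamma\bar w_n\le-2$. Within distance $1/2$ of either point, the gradient is constant and has magnitude $\bar w_n$. So we may assume $\gamma\le8/\bar w$.

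**Constants.** Take $u_1,u_2,u_3$ from Definition 2. Associate the number $(w(u_2)-w(u_1))/2$ with the level 4, and $(w(u_3)-w(u_2))/2$ with the level 6. Call the positive number $\kappa_+$ and the negative one $\kappa_-$, and call their levels $h_+$ and $h_-$.

The proof of Lemma 4 fixes, in order, a large multiple $N_0$ of 4, a large $M$, and a small $\eta$. These depend only on $w$. The constants hidden in $O(\cdot)$ below depend on $w$, but not on these choices or on $\gamma$. We then fix $\mu>0$ so small that

$$60\mu M\le1,\qquad\frac{8\mu N_0}{\pi\bar w}\le\frac18,\qquad|w(u)-w(u_k)|\le\eta\ \text{ whenever }|u-u_k|\le10\mu M,\ k=1,2,3. \tag{6}$$

**The rotation.** Let $J\ge1$ be the largest integer with $\gamma\mu N_02^J/(2\pi J)\le1/8$. For $0\le j\le J$, put

$$N_j=2^jN_0,\qquad\omega_j=\frac{2\pi}{N_j},\qquad\rho_j=\frac{\gamma\mu}{J\omega_j}.$$

Then $J\le C\Gamma$ and $1/16<\rho_J\le1/8$. Identify $\mathbb R^{2J+4}$ with $\mathbb C^{J+2}$, with basis $e_0,\dots,e_{J+1}$ and inner product $\langle a,\theta\rangle=\operatorname{Re}\sum_j\bar a_j\theta_j$. Define

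$$R=\operatorname{diag}(e^{\mathrm i\omega_0},\dots,e^{\mathrm i\omega_J},e^{\mathrm i\omega_J}),\qquad S=\operatorname{diag}(\sqrt J,\dots,\sqrt J,1),$$

and start at $\theta_0=S^{-1}(\rho_0,\dots,\rho_J,\rho_J)$.

**The samples.** Four *blocks* of samples have feature zero and residuals 2, 4, 6 and 8. All other samples belong to *families*. A family has an index $j$, a sign and a phase $\varphi$. It has $N_j$ members, one for each angle $s\in\varphi+\omega_j\mathbb Z$ modulo $2\pi$.

The member at angle $s$ has feature $Sa(s)$ and response $-h_\pm-b$, where $a(s)$ is given in Table 1. The offset $b$ is $-\rho_j$ for gears and zero otherwise. Thus the residual is $h_\pm$ plus the *margin* $b+\langle a(s),S\theta\rangle$.

*Table 1. The $3J+6$ families.*

| Family | Index | Sign | $a(s)$ | Margin at $\theta_0$ |
|---|---|---|---|---|
| Gear | $1\le j\le J$ | $+$ | $(2-\frac{\mathrm i}2)e^{-\mathrm is}e_j+\mathrm ie^{-2\mathrm is}e_{j-1}$ | $\rho_j(\cos s-\frac12)(2+\sin s)$ |
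| Spring | $1\le j\le J$ | both | $e^{-\mathrm is}e_j$ | $\rho_j\cos s$ |
| Motor, $\varphi=\pm\omega_0/4$ | $0$ | both | $e^{-\mathrm is}e_0$ | $\rho_0\cos s$ |
| Tow, $D=\mathrm i\pm1$ | $J$ | $+$ | $e^{-\mathrm is}((1+\bar D)e_J-e_{J+1})$ | $\rho_J\operatorname{Re}(De^{\mathrm is})$ |

Since $Ra(s)=a(s-\omega_j)$, each family is invariant under $R$. All margins at $\theta_0$ lie in $(-1,1)$.

Choose the unspecified phases so that the margins within each family are nonzero and distinct. This is possible because the margin functions are analytic with minimal period $2\pi$. The motors already have this property. Next, perturb the offset of each family slightly, preserving all signs, so that members of different families have different residuals. These perturbations and the ones made below total less than $1/N_J$ for each sample.

**Balancing the forces.** We first allow real masses. Given $m=(m_o)$ with entries in $[1/M,M]$, spread mass $\mu m_o/J$ uniformly over family $o$. The families have total mass $P\le9\mu M$. Give the four blocks the masses

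$$(1-P)\,(u_1,\ u_2-u_1,\ u_3-u_2,\ 1-u_3).$$

Sorting by residual at $\theta_0$ assigns each member an interval of ranks in $[0,1]$. Let $W(s)$ be the average of $w$ over that interval, and define the *force* of the family as

$$\Phi_o(m)=\frac1{N_j}\sum_sW(s)a(s).$$

The order of the residuals does not depend on $m$, so $\Phi_o$ is continuous in $m$. Write $\zeta=\eta+1/N_0$ and $\chi=\sqrt3\kappa_+/(2\pi)$.

**Lemma 3.** *For every such $m$, the forces satisfy*

$$\begin{aligned}
\text{gear:}\quad&\Phi_o=\chi\big((4-\mathrm i)e_j+\mathrm ie_{j-1}\big)+O(\zeta),\\
\text{spring:}\quad&\Phi_o=\tfrac2\pi\kappa_\pm e_j+O(\zeta),\\
\text{motor:}\quad&\Phi_o=\tfrac{2}{N_0\sin(\pi/N_0)}\,\kappa_\pm e^{\mathrm i\varphi}e_0+O(\eta),\\
\text{tow:}\quad&\Phi_o=Z_D\big((1+\bar D)e_J-e_{J+1}\big),\qquad Z_D=\tfrac{\sqrt2}\pi\kappa_+D+O(\zeta).
\end{aligned}$$

*Moreover, for a gear or spring of index $j$, the imaginary parts of the coordinates of $\Phi_o$ sum to $O(1/N_j)$.*

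The last assertion is an approximate conservation law. Its errors are summable in $j$, so the force transmitted through the gears does not decay with their number.

**Lemma 4.** *Let $\tau_j=(1-e^{\mathrm i\omega_j})/\omega_j$. The constants can be chosen, with $\zeta$ arbitrarily small, so that for every $J$ some $m$ satisfies*

$$\sum_om_o\Phi_o(m)=(\tau_0/J,\ \dots,\ \tau_J/J,\ \tau_J). \tag{7}$$

*For this $m$, the two tow entries are at most $2/\kappa_+$, and the forces span $\mathbb C^{J+2}$ over $\mathbb R$.*

Every residual at $\theta_0$ exceeds 1, where $\psi'=1$. The rank-weighted gradient for these masses is therefore $(\mu/J)S\sum_om_o\Phi_o$. By (7) and the definition of $\rho_j$, it equals $(I-R)\theta_0/\gamma$.

**Passing to a finite sample.** Take $\lfloor n\mu m_o/(JN_j)\rfloor$ copies of each family, and round the block sizes so that there are $n$ samples. Since $w$ is Riemann integrable, the contribution $\Xi_o$ of family $o$ to the rank-weighted gradient at $\theta_0$ tends to $(\mu/J)m_oS\Phi_o$ as $n\to\infty$. These limits span the space. Hence there are real numbers $\epsilon_o\to0$ with

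$$\gamma\sum_o(1+\epsilon_o)\Xi_o=(I-R)\theta_0 .$$

Multiply the features of family $o$ by $1+\epsilon_o$. For large $n$, this preserves the order of the residuals. Remove the remaining ties by giving each copy of a family, and each sample in a block, its own sufficiently small additional offset. This does not change the gradient at $\theta_0$.

Now $\theta_1=R\theta_0$ exactly. The sample is invariant under $R$, so $\theta_t=R^t\theta_0$ for all $t$. The iterates are periodic and have no ties.

To check (4), note that $\|Sa(s)\|^2\le6J$, that each family has mass at most $\mu M/J$, and that each complex coordinate is used by at most five families. Once $(1+\epsilon_o)^2\le2$, we obtain $n^{-1}\sum_ix_ix_i^\top\preceq60\mu M\,I\preceq I$. All losses at $\theta_0$ are less than 8.

**Non-stationarity.** By symmetry, it suffices to consider $\theta_0$. Let $\|\theta-\theta_0\|\le\eta/\sqrt J$, so that $\|S\theta-S\theta_0\|\le\eta$. Only the tows contribute to coordinate $J+1$ of a rank-weighted gradient at $\theta$. Since $\rho_J>1/16$, their margins have the form

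$$(1+\epsilon_o)\rho_J\operatorname{Re}(D'e^{\mathrm is})+O(1/N_J),\qquad D'=D+O(\eta).$$

These margins remain in $(-1,1)$. Apart from $O(1)$ angles, the residual lies above or below the entire block at level $h_+$ according to the sign of $\operatorname{Re}(D'e^{\mathrm is})$. Its normalized rank is then within $10\mu M$ of the corresponding $u_k$, wherever the other families have moved. By (6), its weight is within $\eta$ of a constant plus $\kappa_+\operatorname{sgn}\operatorname{Re}(D'e^{\mathrm is})$. The exceptional angles have weights at most $V$.

The computation for tows in Lemma 3 therefore applies at $\theta$. Comparing with the last coordinate of (7), and using $\tau_J=-\mathrm i+O(1/N_0)$, we find that coordinate $J+1$ of every rank-weighted gradient at $\theta$ equals

$$\frac\mu J\big(-\mathrm i+O(\zeta)+o(1)\big),$$

where $o(1)\to0$ uniformly in $\theta$ as $n\to\infty$. For small $\zeta$ and large $n$, its imaginary part is at most $-\mu/(2J)$. This inequality is preserved by convex combinations. Thus $\sigma_{\eta/\sqrt J}(\theta_t)\ge\mu/(2J)$ for every $t$, and $J\le C\Gamma$ completes the proof. □

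## 6. Discussion

Bounded variation, which Khim et al. (2020) used to control statistical error, also guarantees that their training heuristic approaches stationarity. Its worst-case speed depends on whether the weighting function changes direction. If it does, the rate with constant steps has order exactly $1/\log T$, whereas momentum gives a polynomial rate at essentially the same cost per step.

Our results concern stationarity of the empirical L-risk and do not assert global optimality. The lower bound uses a sample and a starting point chosen for the given step size, and we have not shown that the cycles are stable. It remains open whether the logarithmic rate persists under random initialization or under arbitrary step-size schedules.

## A. Organization

Appendix B proves Lemma 2 and the two corollaries. Appendix C proves the lemmas used in the Huber regression example.

## B. Main Proofs

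*Proof of Lemma 2.* Expanding the square gives $a_0=9$ and

$$a_i=\frac{r^i}i\Big(6+2\sum_{k=1}^{i-1}\frac1k\Big),\qquad i\ge1.$$

This sequence is positive, decreasing and geometrically decaying. Also,

$$\alpha'(1)=2(K-1)(3+\log K)\le\tfrac23K\alpha(1).$$

Hence $\sum_i(2i+1)a_i=2\alpha'(1)+\alpha(1)\le2K\alpha(1)$.

For $|z|=1$, write $\alpha=(X+\mathrm iY)^2$. Here $X\ge3-\log2$ and $|Y|\le\pi/2$, so $Y^2\le X^2/2$. It follows that $\operatorname{Re}\alpha\ge X^2/2$ and $|\alpha|\le3X^2/2$.

Put $u=|1-rz|\in(0,2]$. Since $1-r\le u$, we have $|1-z|\le2u$, and so $|1-z|X\le2u(3-\log u)\le9.3$. Therefore

$$|\alpha-\bar z\bar\alpha|\le|\alpha-\bar\alpha|+|1-z||\alpha|\le2\pi X+14X\le21X.$$

For the final inequality, first suppose $|1-z|\le K^{-1/2}$. Then $u\le2K^{-1/2}$, so $X\ge\frac12\log K$ and the claimed upper bound is at least 1. Otherwise, the normalized geometric sum is at most $2/(K|1-z|)\le2K^{-1/2}\le2X/\log K$. □

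*Proof of Corollary 1.* On this class, $L=H=V$ and $\Delta\le8V$. The monotone case was given in Section 2.4. The other upper bounds follow from the parameter choices after Theorems 1 and 2.

Suppose that $w$ rises and falls, and that the step size $\gamma$ succeeds on the whole class. If $\varepsilon<c/\Gamma$, then also $\varepsilon<c/\sqrt\Gamma$, and Theorem 3 gives a problem on which no iterate is $(\varepsilon,\varepsilon)$-stationary. Hence $\Gamma\ge c/\varepsilon$, that is, $1/\gamma\ge e^{c/\varepsilon}-e$.

Now take $d=1$, all losses equal to $\psi(\theta)$, $n$ large, and $\theta_0=3$. For $\varepsilon<\min\{1,\bar w/2\}$, no point $\theta\ge2$ is $(\varepsilon,\varepsilon)$-stationary. Each step has length at most $\gamma V$, so at least $1/(\gamma V)$ steps are needed. □

*Proof of Corollary 2.* Every Clarke subgradient of $f$ has the form $p-q$ with $p\in\partial f_1$ and $q\in\partial f_2$. Convexity gives the conclusion of Lemma 1 with $L=2$ and $H=0$. The proofs of Theorems 1 and 2 then apply unchanged.

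For the lower bound, scale a trimmed weight so that $V\le1/8$. In the examples used for Corollary 1, the functions $\mathcal{LR}_{w^+}$ and $\mathcal{LR}_{w^-}$ are convex and 1-Lipschitz, and $\Delta\le1$. Their difference is continuously differentiable near every iterate, so the Clarke subgradient method coincides with (1). □

## C. Huber Regression Proofs

*Proof of Lemma 3.* A member with residual in $(2k,2k+2)$ has its rank interval inside $[u_k-P,u_k+P]$. By (6), $W(s)$ is within $\eta$ of a constant plus $\kappa_\pm$ times the sign of the margin. The constant contributes nothing, because $\sum_sa(s)=0$.

For a function on the circle, the average over $N$ equally spaced points differs from its mean by at most its total variation divided by $N$. The formulas for gears, springs and tows now follow from

$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{sgn}\Big(\cos s-\frac12\Big)e^{-\mathrm iks}\,ds=\frac{\sqrt3}{\pi k}\quad(k=1,2),$$

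$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{sgn}\big(\operatorname{Re}(De^{\mathrm is})\big)e^{-\mathrm is}\,ds=\frac2\pi\frac D{|D|}.$$

For a motor, the angles with $\cos s>0$ form an arithmetic progression with $N_0/2$ terms, spacing $\omega_0$ and center $-\varphi$. The remaining angles are their antipodes. Summing the geometric series gives the exact identity

$$\frac1{N_0}\sum_s\operatorname{sgn}(\cos s)e^{-\mathrm is}=\frac{2e^{\mathrm i\varphi}}{N_0\sin(\pi/N_0)}.$$

For the last assertion, write the margin in Table 1 as $\rho_jQ(s)$. For both gears and springs, the imaginary parts of the coordinates of $a(s)$ sum to $Q'(s)$. So we must bound $N_j^{-1}\sum_sW(s)Q'(s)$.

When listed in order of increasing $Q(s)$, the numbers $W(s)$ are averages of $w$ over disjoint ordered intervals. Their variation is at most $V_1(w)$. Hence $W(s)=\Omega(Q(s))$ for a step function $\Omega$ whose supremum and total variation are at most $V$.

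The circle splits into at most four arcs on which $Q$ is monotone, so $\Omega(Q)Q'$ has total variation $O(1)$. Its integral over the circle is zero, since it is almost everywhere the derivative of a Lipschitz periodic function. Its average over the $N_j$ angles is therefore $O(1/N_j)$. □

*Proof of Lemma 4.* Consider the box in which the spring entries of $m$ lie in $[1,M_1]$ and all other entries lie in $[1/M,M]$. The number $M_1$ is specified below and depends only on $\kappa_\pm$. We define a continuous map $m\mapsto m'$ from this box to itself. Throughout, the forces are evaluated at $m$. We identify the force of a spring or motor with its only nonzero coordinate.

*Tows.* Choose real $m'_D$ solving $-\sum_Dm'_DZ_D=\tau_J$. Since $\tau_J=-\mathrm i+O(\zeta)$, Lemma 3 shows that the solution is unique and satisfies $m'_DZ_D=D/2+O(\zeta)$. For small $\zeta$, this gives $m'_D\in[1/\kappa_+,2/\kappa_+]$. The resulting force on coordinate $J$ is

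$$\Lambda_J:=\sum_D(1+\bar D)m'_DZ_D=2+\mathrm i+O(\zeta).$$

*Gears.* Write the force of gear $j$ as $A_je_j+B_je_{j-1}$. For $j=J,\dots,1$, define

$$t_j=\operatorname{Im}\Big(\Lambda_j+\sum_\pm m_{j,\pm}\Phi_{j,\pm}-\frac{\tau_j}J\Big),\qquad m'_j=-\frac{t_j}{\operatorname{Im}A_j},\qquad\Lambda_{j-1}=m'_jB_j .$$

The sum runs over the two springs of index $j$ and uses their old entries. We have $-\operatorname{Im}\tau_j\in[0,1]$, and the last assertion of Lemma 3 gives

$$t_j=\operatorname{Im}\Lambda_j-\frac{\operatorname{Im}\tau_j}J+O\Big(\frac{M_1}{N_j}\Big),\qquad\operatorname{Im}\Lambda_{j-1}=t_j\Big(1+O\Big(\frac1{N_j}\Big)\Big).$$

The recursion starts at $1+O(\zeta)$, and the nonnegative increments $-\operatorname{Im}\tau_j/J$ sum to at most 1. Also $\sum_{j\ge1}1/N_j\le1/N_0$. Choose $N_0$ large in terms of $w$ and $M_1$. Then, for small $\eta$, every $t_j$ lies in $[1/2,3]$, whatever the value of $J$. Consequently,

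$$m'_j\in\Big[\frac1{4\chi},\frac4\chi\Big],\qquad|m'_jA_j|\le20,\qquad\max_{0\le j\le J}|\Lambda_j|\le20 .$$

*Springs.* For each $j\ge1$, choose $m'_{j,\pm}$ so that

$$\sum_\pm m'_{j,\pm}\operatorname{Re}\Phi_{j,\pm}=\operatorname{Re}\Big(\frac{\tau_j}J-\Lambda_j-m'_jA_j\Big),\qquad\min\{m'_{j,+},m'_{j,-}\}=1.$$

The two coefficients have opposite signs, with magnitudes in $[|\kappa_\pm|/2,|\kappa_\pm|]$. The right side of the first equation has magnitude at most 41. So the solution is unique, continuous in $m$, and bounded by a number depending only on $\kappa_\pm$. This number is $M_1$.

*Motors.* The four motors must produce the force $\tau_0/J-\Lambda_0$, whose modulus is at most 21. Give each motor of sign $-$ the entry $M_2/|\kappa_-|$, and solve for the entries of the two motors of sign $+$. Take $M_2$ to be a large multiple of $N_0$, and take $\eta\le1/M_2$. The directions $e^{\pm\mathrm i\omega_0/4}$ form a real basis with inverse of norm $O(N_0)$. By Lemma 3, the solution is unique, and both entries equal

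$$\frac{M_2}{\kappa_+}+O\big(N_0(1+M_2\eta)\big)\in\Big[\frac{M_2}{2\kappa_+},\frac{2M_2}{\kappa_+}\Big].$$

Choose $M$ so that $[1/M,M]$ contains all the ranges found above. None of these ranges depends on $\eta$, $\mu$ or $J$. The map $m\mapsto m'$ is then a continuous self-map of the box, and Brouwer's theorem gives a fixed point. At that point the old and new spring entries agree, so every coordinate of (7) holds.

It remains to check that the forces span. The last coordinates of the two tow forces are linearly independent over $\mathbb R$. For $1\le j\le J$, the forces of gear $j$ and a spring of index $j$ vanish above coordinate $j$, and their $j$th coordinates are independent by Lemma 3. The motors span coordinate 0. These vectors form a block-triangular system with invertible diagonal blocks. □
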